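# The Nestled Ball Principle Characterizes Ellipsoids Exactly When n−1 Constraints Are Used at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Drezner proved that if the ball kept by the relaxation method falls strictly inside the initial ball, then the initial ball contains no feasible point. We ask which other convex shapes in $\mathbb R^n$, $n\ge2$, permit this conclusion for every method that covers, in each iteration, the part of its current body satisfying $s\ge1$ linear inequalities. For $s=n-1$ only the translates and dilates of a single ellipsoid do. No smoothness or symmetry is assumed. For every smaller $s$, a maximum principle supplies many other shapes. For $s=1$ and $n\ge5$ these include a $C^3$-open set of bodies, although the principle fails for every $\ell_q$ ball with $q\ne2$ and for a generic convex body. For families of ellipsoids we give an exact criterion.

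## Introduction

The relaxation method [1, 13] and Khachian's method [9] both maintain a convex body that contains the solutions being sought. For the relaxation method this body is a ball, and Drezner [6, 7] found that on a feasible problem it can never become nestled in the interior of the initial ball. This is surprising, since closing in on a solution is what one expects such a body to do. In this paper we ask which property of the ball is responsible, and which other shapes share it.

We know of no earlier study of this question. Later work on infeasible systems, such as [2], concerns the boundedness of the iterates. In convex geometry, spheres and ellipsoids have been characterized by products of chord segments [15] and by poles [12]. Those results start from an exact identity on chords. Our main result, Theorem 5, assumes only that a stopping rule is valid, and the work lies in deriving such an identity. Theorem 7 shows that its number of constraints cannot be lowered. Theorem 3 extends Drezner's principle from balls to ellipsoids that store up to $n-2$ directions.

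## The Basic Localization Approach

Let $n\ge2$. A *body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. A *copy* of a body $K$ is a set $c+rK$ with $r>0$. A *family* is a nonempty set of bodies that contains all copies of its members. Given a family and an integer $s\ge1$, consider the following scheme.

Step 1: Take a body $K_0$ in the family, and let $k=0$.

Step 2: Take a *cut* $S_k$, that is, the solution set of at most $s$ linear inequalities.

Step 3: Take any body $K_{k+1}$ in the family such that
$$K_{k+1}\supseteq K_k\cap S_k. \tag{1}$$

Step 4: Increase $k$ by one and return to Step 2.

A finite execution $K_0,\dots,K_N$ is a *run*. A point is *feasible* for the run if it lies in $K_0$ and in every cut. Such a point lies in every $K_k$. The run is *nestled* if $K_N\subset\operatorname{int}K_0$. The family *obeys the principle for $s$* if no nestled run has a feasible point.

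The methods of [6], including over-relaxation and compound constraints, produce runs of balls with $s=1$. We do not require a cut to be violated at a center, or $K_{k+1}$ to be minimal. Thus a positive result covers every method that uses the family. A negative result says that some run is both nestled and feasible.

**Lemma 1:**

Let $K_N$ lie in an open set $U$. Then the bodies and cuts of the run can be enlarged, by arbitrarily small amounts, to copies $\tilde K_k$ and cuts $\tilde S_k$ with
$$K_k\subset\operatorname{int}\tilde K_k,\quad S_k\subset\operatorname{int}\tilde S_k,\quad \tilde K_k\cap\tilde S_k\subset\operatorname{int}\tilde K_{k+1},\quad \tilde K_N\subset U.$$

**Proof:**

Obtain $\tilde K_N$ by dilating $K_N$ slightly about an interior point, and work backward. Dilate $K_k$ by $1+\delta$ about an interior point, and add $\delta$ to the right-hand sides of $S_k$. As $\delta\downarrow0$, the intersections of these two sets are compact and decrease to $K_k\cap S_k$. Hence they eventually lie in $\operatorname{int}\tilde K_{k+1}$. ∎

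In a nestled feasible run we may therefore assume that the origin is feasible and interior to all bodies and cuts.

## The Power of a Point

Call a body *proper* if the origin is in its interior. A *power function* for a family is a positive function $\Phi$ on its proper bodies such that $\Phi(tK)=t\Phi(K)$ for $t>0$, and
$$\Phi(K')\ge\Phi(K)\quad\text{whenever } K'\supseteq K\cap S \text{ for a cut } S\ni0. \tag{2}$$
For balls with center $c$ and radius $r$, and $s\le n-1$, we shall see that $\Phi^2=r^2-|c|^2$ works. Up to sign, this is the classical power of the origin. The general construction resembles that of entropy from an accessibility relation [10].

**Theorem 1:**

A family obeys the principle for $s$ if and only if it has a power function. If it does not, then for every member $K$ and every $y\in K$ there are runs from $K$ that keep $y$ feasible and end in bodies of arbitrarily small diameter.

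**Proof:**

Write $K\to K'$ if some run from $K$ to $K'$ has the origin feasible. This relation is transitive, is invariant under dilations about the origin, and holds when $0\in K\subseteq K'$.

Suppose that the principle holds. Fix a proper member $B$ and let
$$\Phi(K)=\inf\{t>0:K\to tB\}.$$
This function is finite, homogeneous, and satisfies (2). If $\Phi(K)=0$ for a proper $K$, then $K\to tB\subset\operatorname{int}K$ for a small $t$, contrary to the principle.

Suppose that the principle fails. By Lemma 1 there is a run of proper bodies with the origin feasible and $K_N\subseteq\tau K_0$ for some $\tau<1$. A power function would give $\Phi(K_0)\le\tau\Phi(K_0)$, which is impossible. Moreover, any member containing the origin lies in some $tK_0$, and $tK_0\to t\tau^jK_0$ for all $j$. Translating $y$ to the origin gives the last assertion. ∎

## Between the Relaxation Method and Khachian's Method

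A family of ellipsoids consists of the sets $(x-c)^TQ(x-c)\le1$, where $c$ is arbitrary and $Q$ ranges over a set $\mathcal Q$ of positive definite matrices closed under positive scaling.

**Theorem 2:**

Such a family fails to obey the principle for $s$ if and only if there are $M_0,\dots,M_N\in\mathcal Q$ such that every $M_{k+1}-M_k$ has at most $s$ positive eigenvalues and $M_N-M_0$ is positive definite.

**Proof:**

The proper members are exactly the sets
$$E(M,g)=\{x:x^TMx+g^Tx\le1\},\qquad M\in\mathcal Q,\ g\in\mathbb R^n,$$
where $M=Q/(1-c^TQc)$. The origin divides the chord in a unit direction $e$ into two segments. By the formula for the product of the roots of a quadratic, the product of their lengths is $1/e^TMe$.

A cut $S\ni0$ contains a subspace $L$ of codimension at most $s$, namely the common kernel of its normals. If $E(M',g')\supseteq E(M,g)\cap S$, no segment in $L$ gets shorter. Therefore
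$$e^TM'e\le e^TMe\quad\text{for all } e\in L, \tag{3}$$
and $M'-M$ has at most $s$ positive eigenvalues. In a nestled run, every segment of $K_N$ is strictly shorter than the corresponding segment of $K_0$, so $M_N-M_0$ is positive definite. With Lemma 1, this proves necessity.

Conversely, suppose that $M'-M$ has at most $s$ positive eigenvalues. Then $M'\preceq M+\sum_{i=1}^s a_ia_i^T$ for some vectors $a_i$. Let $S=\{x:a_i^Tx\le0\text{ for all }i\}$, and let $\tau$ bound every $|a_i^Tx|$ on $E(M,g)$. As in the usual ellipsoid update [5], we add products of linear functions. With $g'=g+\tau\sum a_i$, every $x\in E(M,g)\cap S$ satisfies
$$x^TM'x+g'^Tx\le1+\sum_i(a_i^Tx)(a_i^Tx+\tau)\le1.$$
Thus the given matrices yield $E(M_0,0)\to E(M_N,g)$ for some $g$. The cut $g^Tx\ge0$ then leads to $E(M_N,0)$, which lies in the interior of $E(M_0,0)$. ∎

In particular, the copies of one ellipsoid obey the principle exactly when $s\le n-1$. For balls, this argument derives Drezner's theorem from Euclid's theorem on intersecting chords.

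For $0\le p\le n-1$, let $\mathcal E_p$ be the family with $Q=\sigma I+UU^T$, where $\sigma>0$ and $U$ has $p$ columns. These are the ellipsoids whose $n-p$ longest axes are equal. The relaxation method uses $\mathcal E_0$. Khachian's method uses $\mathcal E_{n-1}$, which contains all ellipsoids.

**Theorem 3:**

Let $1\le s\le n-1$.

(a) The family $\mathcal E_p$ obeys the principle for $s$ if and only if $p+s\le n-1$.

(b) The family of all bodies similar to a given ellipsoid obeys the principle for $s$ if and only if the ellipsoid has $s+1$ equal axes.

**Proof:**

Order eigenvalues as $\lambda_1\le\dots\le\lambda_n$. If $M'-M$ has at most $s$ positive eigenvalues, the Courant–Fischer theorem gives
$$\lambda_j(M')\le\lambda_{j+s}(M)\quad\text{for } j\le n-s.$$
Suppose that $\lambda_j=\lambda_{j+s}$ throughout $\mathcal Q$ for a fixed $j$. Then $\lambda_j(M_k)$ cannot increase, so $M_N-M_0$ is not positive definite. This proves sufficiency in (b), and in (a) with $j=1$.

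If $p+s\ge n$, start from $I$. Raise $n-s$ diagonal entries to 2, one at a time, and then raise the other $s$ together. All these matrices are allowed in $\mathcal E_p$, so the principle fails by Theorem 2.

If $M=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ has no $s+1$ equal eigenvalues, then $\tau=\min_j\lambda_{j+s}/\lambda_j>1$. Let $P$ move coordinate $j$ to position $j+s$ modulo $n$. The diagonal matrix $\tau PMP^T-M$ can be positive only in its first $s$ entries. Theorem 2 applies to $M_k=\tau^kP^kM(P^T)^k$, since $M_n=\tau^nM$. ∎

The proof also gives a numerical test. Let $p+s\le n-1$, and consider a run in $\mathcal E_p$ that starts from a ball of radius $R$. Let $K_k$ have center $c_k$ and longest semiaxis $A_k$. Every feasible point $y$ satisfies
$$A_k^2-|y-c_k|^2\ge R^2-|y-c_0|^2. \tag{4}$$
To see this, put $y=0$. If all bodies are proper, then $1/\lambda_1(M_k)=A_k^2(1-c_k^TQ_kc_k)$ is nondecreasing. It is at most $A_k^2-|c_k|^2$, with equality at $k=0$. The general case follows from Lemma 1 by taking limits.

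If $d=|c_k-c_0|>0$, then (4) implies $|y-c_0|\ge(R^2-A_k^2+d^2)/(2d)$. So the solution-free ball mentioned in [6] is available for all these families.

The same equal axes also limit the speed of a method when the violated constraints are chosen adversarially.

**Theorem 4:**

Let $p\le n-2$ and $\varepsilon>0$. Consider a run in $\mathcal E_p$ from a ball of radius $R$, with cuts $a_k^T(x-c_k)\le-\varepsilon$, where $a_k$ is a unit vector along a longest axis of $K_k$. However the bodies are chosen, $K_k$ contains a ball of radius $\varepsilon$ whenever $13k+1\le R^2/\varepsilon^2$.

**Proof:**

Let $\rho_j^2=R^2-j\varepsilon^2$ and $\Lambda_j=\lambda_n(Q_j)$. We show by induction that, for $j\le k$,
$$A_j\ge\rho_j,\qquad \rho_j^2\Lambda_j\le12j+1.$$
Both hold for $j=0$. Note that $\rho_j\ge2\varepsilon$ for $j<k$.

If $K_{j+1}$ contains two points $z\pm u$, then $u^TQ_{j+1}u\le1$. Apply this to the section of $K_j$ by the cutting hyperplane, and to the remaining part of the axis $a_j$. We get
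$$Q_{j+1}\preceq\frac{Q_j}{1-\varepsilon^2/A_j^2}\ \text{ on } a_j^\perp,\qquad a_j^TQ_{j+1}a_j\le\frac4{(A_j-\varepsilon)^2}.$$
Since $a_j^\perp$ contains another longest axis, $A_{j+1}^2\ge A_j^2-\varepsilon^2\ge\rho_{j+1}^2$.

The largest eigenvalue of a positive definite matrix is at most the sum of those of its two diagonal blocks. Hence
$$\rho_{j+1}^2\Lambda_{j+1}\le\rho_j^2\Lambda_j+4\frac{\rho_j+\varepsilon}{\rho_j-\varepsilon}\le\rho_j^2\Lambda_j+12.$$
Finally, the squared shortest semiaxis is $1/\Lambda_k\ge\rho_k^2/(12k+1)\ge\varepsilon^2$. ∎

With violations of at least $\varepsilon$, the relaxation method stops within $R^2/\varepsilon^2+1$ iterations [6, Theorem 2]. In this model, storing $n-2$ directions therefore gains at most a constant factor in the worst case. With $n-1$ directions, Khachian's method excludes every ball of radius $\varepsilon$ in $O(n^2\log(R/\varepsilon))$ iterations [4].

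Blanchard [3] proves lower bounds for arbitrary algorithms with subquadratic memory in high dimension. Theorem 4 concerns only enclosing ellipsoids of the stated form, but it holds in every dimension and up to $p=n-2$.

## The Principle with n−1 Constraints

We first show that covering a chord is enough for (2). In the plane this reflects the classical fact that two homothetic convex curves cross at most twice.

**Lemma 2:**

Let $\Phi$ be a power function for $s=n-1$. Let $K$ and $K'=rK+v$ be proper members, and let $L$ be a line through the origin. If $K'\supseteq K\cap L$, then $\Phi(K')\ge\Phi(K)$.

**Proof:**

Let $D=K\cap L$, a segment of positive length. For $w\in D$ we have $(w-v)/r\in K$.

If $v\in L$, then $w\mapsto(w-v)/r$ maps $D$ into itself. So $r\ge1$, and the map has a fixed point $w_0\in D$. Then $K'=w_0+r(K-w_0)\supseteq K$, and (2) applies.

Let $v\notin L$. We claim that $K'\supseteq K\cap(L+\mathbb R_+v)$. Take $x\in K$ with $x-tv\in L$ and $t>0$. For $w\in D$, the point
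$$T(w)=\frac{x+t(w-v)}{1+rt}$$
lies in $L$ and is a convex combination of $x$ and $(w-v)/r$. Thus $T$ maps $D$ into itself. Its ratio $\rho=t/(1+rt)$ is therefore at most 1, and it has a fixed point $w\in D$. The equation $T(w)=w$ can be rewritten as
$$x=(1-\rho)w+\rho(rx+v).$$
Both $w$ and $rx+v$ lie in $K'$, which proves the claim.

Choose coordinates in which $L$ is the last axis and $v=(1,\dots,1,0)$. Let $\bar x$ be the mean of $x_1,\dots,x_{n-1}$, and consider the cuts
$$S_\eta=\{x:x_i\ge(1-\eta)\bar x\ \text{ for } i=1,\dots,n-1\}.$$
These inequalities imply $\bar x\ge0$, and $S_\eta$ decreases to $L+\mathbb R_+v$ as $\eta\downarrow0$. For any $\delta>0$, compactness gives $K\cap S_\eta\subseteq(1+\delta)K'$ for small $\eta$. Hence $\Phi(K)\le(1+\delta)\Phi(K')$. Let $\delta\to0$. ∎

**Theorem 5:**

A family obeys the principle for $s=n-1$ if and only if it consists of the copies of a single ellipsoid. No family obeys the principle for $s\ge n$.

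**Proof:**

Sufficiency follows from Theorem 2. For necessity, take a power function $\Phi$ and a member $K$, and define
$$\phi(y)=\Phi(K-y)\quad\text{for } y\in\operatorname{int}K.$$
We will show that $\phi^2$ is a quadratic polynomial.

*Differentiability.* If $K$ contains the ball of radius $\rho$ about $y'$, then
$$K-y\subseteq(1+|y-y'|/\rho)(K-y').$$
By (2), $\log\phi$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. Fix a point $y$ of differentiability, and let
$$\xi=-\nabla\log\phi(y),\qquad C=K-y,\qquad \gamma(x)=\inf\{t>0:x\in tC\}.$$
For $\sigma\in\mathbb R$ and $v\in\mathbb R^n$, the copy $C_h=(1+h\sigma)C+hv$ is proper for small $h>0$, and
$$\Phi(C_h)=(1+h\sigma)\,\phi\Big(y-\frac{hv}{1+h\sigma}\Big)=\phi(y)\big[1+h(\sigma+\xi^Tv)+o(h)\big]. \tag{5}$$

*One chord.* For almost every $e\ne0$, the convex function $\gamma$ is differentiable at both $e$ and $-e$. Let $g_\pm=\nabla\gamma(\pm e)$. These are also the gradients at the endpoints $x_\pm=\pm e/\gamma(\pm e)$ of the chord $C\cap\mathbb Re$.

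We have $x_\pm\in C_h$ exactly when $\gamma(x_\pm-hv)\le1+h\sigma$. Hence, if $\sigma+g_+^Tv$ and $\sigma+g_-^Tv$ are both positive, $C_h$ contains the chord for small $h$. Lemma 2 and (5) then give $\sigma+\xi^Tv\ge0$. It follows that $\xi^Tv\ge\min(g_+^Tv,g_-^Tv)$ for every $v$. By separation, there is $\mu\in[0,1]$ with
$$\xi=\mu g_++(1-\mu)g_-. \tag{6}$$

*All chords through $y$.* Take the inner product of (6) with $e$, using $g_+^Te=\gamma(e)$ and $g_-^Te=-\gamma(-e)$. We find
$$\mu=\mu(e)=\frac{\xi^Te+\gamma(-e)}{\gamma(e)+\gamma(-e)}.$$
This formula defines a locally Lipschitz function on $\mathbb R^n\setminus\{0\}$. By (6), for almost every $e$,
$$\nabla\mu(e)=\frac{\xi-g_--\mu(e)(g_+-g_-)}{\gamma(e)+\gamma(-e)}=0.$$
Since $n\ge2$, the domain is connected and $\mu$ is constant. Since $\mu(e)+\mu(-e)=1$, the constant is $1/2$. Thus $\gamma(e)-\gamma(-e)=2\xi^Te$ for every $e$.

For a unit vector $e$, let $t_\pm=1/\gamma(\pm e)$ be the distances from $y$ to the boundary of $K$ in the directions $\pm e$. We have proved
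$$e^T\nabla\log\phi^2(y)=\frac1{t_-}-\frac1{t_+}. \tag{7}$$

*Integration.* The right side of (7) is continuous in $y$. A locally Lipschitz function whose gradient agrees almost everywhere with a continuous field is $C^1$. So (7) holds throughout $\operatorname{int}K$.

The right side of (7) is also the derivative of $\log(t_+t_-)$ along the chord. Therefore, on each chord through the interior, $\phi^2$ is a positive constant times $t_+t_-$. This is a strictly concave quadratic that vanishes at both ends.

On a small box inside $K$, Lagrange interpolation in each variable shows that $\phi^2$ equals a polynomial $P$. Its degree is two, because this is so on lines. Following lines through the center of the box, we see that $\phi^2=P$ on $\operatorname{int}K$, that $K=\{P\ge0\}$, and that the quadratic part of $P$ is negative definite. So $K$ is an ellipsoid.

*A single shape.* Suppose that two members have nonproportional matrices $M$ and $M'$. Let $\alpha<\beta$ be the extreme eigenvalues of $M^{-1}M'$. In the sequence
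$$M,\qquad M'/\alpha,\qquad(\beta/\alpha)M,$$
both successive differences are singular, so each has at most $n-1$ positive eigenvalues. By Theorem 2 the principle fails, a contradiction.

Finally, a family obeying the principle for some $s\ge n$ would obey it for $n-1$. It would consist of the copies of one ellipsoid, which Theorem 2 excludes. ∎

The linearity of $\gamma(e)-\gamma(-e)$ says that $y$ is a pole of $K$. That a body whose interior points are all poles is an ellipsoid is classical; see [12]. We included the integration to keep the proof self-contained.

For $n=2$, Theorem 5 settles the original case of one constraint per iteration. Up to a linear change of variables, Drezner's balls are the only family.

## Going Beyond the Ellipsoids

When $s\le n-2$, a cut preserves a section of dimension at least two through the feasible point. On that section a maximum principle can replace the product of chord segments. Conditions on differences of Hessians, and the cubic $\operatorname{tr}X^3$ used below, are familiar from fully nonlinear elliptic equations [14].

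**Theorem 6:**

Let $1\le s\le n-1$. Let $F$ be continuous on a body $K$, zero on its boundary, and negative and $C^2$ in its interior. Suppose that $\nabla^2F(u')-\nabla^2F(u)$ has at least $s+1$ nonnegative eigenvalues for all interior points $u,u'$. Then the copies of $K$ obey the principle for $s$.

**Proof:**

For a proper copy $K_i=c_i+r_iK$, let
$$F_i(x)=r_i^2F\big((x-c_i)/r_i\big),\qquad \Phi(K_i)=\sqrt{-F_i(0)}.$$
Then $\Phi$ is positive and homogeneous. By Theorem 1 it remains to check (2).

Let $K_1,K_2$ be proper, with $K_2\supseteq K_1\cap S$ and $0\in S$. Take a subspace $L\subseteq S$ of dimension $n-s$, and let $D=K_1\cap L$. The relative interior of $D$ lies in the interiors of both bodies. On its relative boundary, $G=F_2-F_1$ is nonpositive.

Suppose that $G(0)>0$. For small $\delta>0$, the function $G+\delta|x|^2$ attains its maximum over $D$ at a relative interior point. There $\nabla^2G$ is negative definite on $L$, so it has at most $s$ nonnegative eigenvalues. But $\nabla^2G$ is a difference of two Hessians of $F$. This contradiction shows that $G(0)\le0$, which is (2). ∎

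**Theorem 7:**

Let $1\le s\le n-2$. Every body $D\subset\mathbb R^{n-s}$ is a section of a body in $\mathbb R^n$ whose copies obey the principle for $s$.

**Proof:**

Let $u$ be the continuous function on $D$ that vanishes on the boundary and satisfies $\Delta u=-1$ in the interior. It is positive and smooth in the interior. For every bounded convex domain, $\sqrt u$ is concave ([11] in the plane, [8] in general). Hence
$$K=\{(x,z)\in D\times\mathbb R^s:|z|^2\le u(x)\} \tag{8}$$
is a body, and its section $z=0$ is $D$.

Take $F=|z|^2-u(x)$. A difference of two Hessians of $F$ is block diagonal, with a zero block of order $s$ and a block of trace zero. It has at least $s+1$ nonnegative eigenvalues, so Theorem 6 applies. ∎

These bodies are built from an exact equation. In higher dimensions the principle can survive arbitrary small smooth perturbations.

**Theorem 8:**

For every $n\ge5$ there is a cubic polynomial $F_0$ with the following property. If $F$ is sufficiently close to $F_0$ in the $C^3$ norm on $|x|\le2$, then $\{x:|x|\le2,\ F(x)\le0\}$ is a body whose copies obey the principle for $s=1$.

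**Proof:**

Call a cubic form $C$ *good* if $\nabla^2C(v)$ has at least two positive eigenvalues for every $v\ne0$. We first construct a good form in each dimension $n\ge5$.

Consider $\operatorname{tr}X^3$ on the real symmetric, or complex Hermitian, matrices of trace zero and a fixed order at least three. Its Hessian at $V\ne0$ is the form $6\operatorname{tr}(VX^2)$. Diagonalize $V$, with $v_1\ge v_2\ge\cdots$. The trace condition gives $v_1+v_2>0$. If $X$ has trace zero and is supported on the leading $2\times2$ block, then
$$\operatorname{tr}(VX^2)=\tfrac12(v_1+v_2)\operatorname{tr}X^2.$$
Such $X$ form a space of dimension two in the real case and three in the complex case. Real matrices of orders three and four give $n=5$ and $n=9$. Complex matrices of order three give $n=8$, and restricting that form to a hyperplane gives $n=7$.

For $n=6$, take $\operatorname{Re}(z_1z_2z_3)$ on $\mathbb C^3$. If, say, $v_3\ne0$, its Hessian at $v$ is positive definite on the real plane $z_3=0$, $z_2=\overline{v_3z_1}$. A sum of good forms in separate variables is good, which covers $n\ge10$.

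Now let $C$ be good. By compactness and homogeneity, the second largest eigenvalue of $\nabla^2C(v)$ is at least $\kappa|v|$ for some $\kappa>0$. Let $F_0=|x|^2-1+\delta C(x)$, with $\delta>0$ so small that $\nabla^2F_0$ is positive definite on $|x|\le2$ and $F_0>0$ on $|x|=2$.

Let $\|F-F_0\|_{C^3}\le\eta$. For small $\eta$, the function $F$ keeps these two properties and has $F(0)<0$, so it defines a body. Moreover,
$$\nabla^2F(u')-\nabla^2F(u)=\delta\nabla^2C(u'-u)+O(\eta|u'-u|).$$
If $\eta$ is small compared with $\delta\kappa$, the second largest eigenvalue of this matrix is nonnegative. Theorem 6 applies. ∎

## Shapes for Which the Principle Fails

**Theorem 9:**

Let $s=1$ and $n\ge2$.

(a) For $1\le q\le\infty$, $q\ne2$, and any $\varepsilon>0$, there is a run of $\ell_q$ balls with $n+1$ cuts that keeps the origin feasible and leads from $\|x\|_q\le1$ to $\|x\|_q\le\varepsilon$.

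(b) The bodies whose copies fail to obey the principle form an open dense set in the Hausdorff metric.

**Proof:**

Let $q<\infty$. For $t>0$, define on the real line
$$f(x)=|x+t|^q-t^q,\qquad h(x)=f(x)-qt^{q-1}x.$$
Then $f(x)\le|x|^q$ for $x\le0$, and $f(x)\ge|x|^q$ for $x\ge0$. The function $h$ is convex and nonnegative, with $h(0)=0$. Let $t\to\infty$. By Taylor's formula, $h(x)\to\infty$ for each $x\ne0$ if $q>2$, and $h\to0$ uniformly on $[-1,1]$ if $q<2$. The sets
$$B_k(r)=\Big\{x:\sum_{j\le k}f(x_j)+\sum_{j>k}|x_j|^q\le r^q\Big\},\qquad k=0,\dots,n,$$
are $\ell_q$ balls.

If $q>2$, the cuts $x_1\le0,\dots,x_n\le0$ lead through $B_0(1),\dots,B_n(1)$. The cut $\sum x_j\ge0$ then leaves only points with $\sum h(x_j)\le1$. These lie in $B_0(\varepsilon)$ once $h(\pm\varepsilon/n)>1$.

If $q<2$, first cut $B_0(1)$ by $\sum x_j\le0$. For large $t$, the remaining points satisfy $\sum f(x_j)\le\sum h(x_j)\le\varepsilon^q$, so they lie in $B_n(\varepsilon)$. The cuts $x_n\ge0,\dots,x_1\ge0$ then lead to $B_0(\varepsilon)$.

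Next let $K$ be a simple polytope. Choose affine coordinates in which a vertex is the origin and its tangent cone is $\{x\le0\}$. Any bounded subset of $\{x\le u\}$ lies in $u+rK$ for large $r$. Start from a proper copy $u+rK$. The cuts $x_j\le0$ allow us to replace the coordinates of $u$ by zero, one at a time. The cut $\sum x_j\ge0$ then leaves only the origin, which is covered by an arbitrarily small copy.

For the cube, this proves (a) with $q=\infty$. It also proves density in (b), since simple polytopes are dense among bodies.

For openness, assume $0\in\operatorname{int}K$, and apply Lemma 1 to a nestled feasible run of copies of $K$. Any body $K'$ close enough to $K$ satisfies $(1-\delta)K\subseteq K'\subseteq(1+\delta)K$. For small $\delta$, compactness shows that the strict inclusions of Lemma 1 survive when $K$ is replaced by $K'$ in every copy. The resulting run is nestled and feasible. ∎

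## Further Suggestions

### Equality Constraints

Each proof that a family obeys the principle used only that a cut contains a flat of codimension $s$ through the feasible point. These results therefore remain true if each of the $s$ constraints is an equality, or a two-sided inequality as proposed in [6].

### Remaining Questions

For $s\le n-2$ we have the criterion of Theorem 1 and the sufficient condition of Theorem 6, but no explicit list of all shapes. We also do not know whether, for $s=1$, a $C^3$-open set of bodies can obey the principle in dimension three or four.

## Comparison of the Shapes

Table 1 gives the largest $s$ for which each family obeys the principle. A zero means that it fails already for one constraint.

**Table 1: Largest Number of Constraints per Iteration**

| Family in $\mathbb R^n$ | Largest $s$ | Theorems |
|---|---|---|
| Copies of one ellipsoid | $n-1$ | 2 |
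| Any other family | at most $n-2$ | 5 |
| $\mathcal E_p$ | $n-1-p$ | 3, 5 |
| All ellipsoids | $0$ | 3 |
| Bodies similar to one ellipsoid | largest number of equal axes, minus one | 3, 5 |
| Copies of (8), with $D$ planar and not an ellipse | $n-2$ | 5, 7 |
| $\ell_q$ balls, $q\ne2$ | $0$ | 9 |
| Copies of a generic body | $0$ | 9 |

## References

1. Agmon, S. "The Relaxation Method for Linear Inequalities." *Canadian Journal of Mathematics* 6 (1954), pp. 382–392.
2. Amaldi, E., and Hauser, R. "Boundedness Theorems for the Relaxation Method." *Mathematics of Operations Research* 30 (2005), pp. 939–955.
3. Blanchard, M. "Gradient Descent Is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems." arXiv:2404.06720 (2024).
4. Bland, R. G., Goldfarb, D., and Todd, M. J. "The Ellipsoid Method: A Survey." *Operations Research* 29 (1981), pp. 1039–1091.
5. Burrell, B. P., and Todd, M. J. "The Ellipsoid Method Generates Dual Variables." *Mathematics of Operations Research* 10 (1985), pp. 688–700.
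6. Drezner, Z. "New Method for Linear Programming Is Faster than Simplex for a Certain Class of Problems." Working Paper 209, Graduate School of Business Administration, University of Michigan, 1980.
7. Drezner, Z. "The Nested Ball Principle for the Relaxation Method." *Operations Research* 31 (1983), pp. 587–590.
8. Kennington, A. U. "Power Concavity and Boundary Value Problems." *Indiana University Mathematics Journal* 34 (1985), pp. 687–704.
9. Khachian, L. G. "A Polynomial Algorithm in Linear Programming." *Soviet Mathematics Doklady* 20 (1979), pp. 191–194.
10. Lieb, E. H., and Yngvason, J. "The Physics and Mathematics of the Second Law of Thermodynamics." *Physics Reports* 310 (1999), pp. 1–96.
11. Makar-Limanov, L. G. "Solution of Dirichlet's Problem for the Equation Δu = −1 in a Convex Region." *Mathematical Notes* 9 (1971), pp. 52–53.
12. Montejano, L., and Morales, E. "Characterization of Ellipsoids and Polarity in Convex Sets." *Mathematika* 50 (2003), pp. 63–72.
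13. Motzkin, T. S., and Schoenberg, I. J. "The Relaxation Method for Linear Inequalities." *Canadian Journal of Mathematics* 6 (1954), pp. 393–404.
14. Nadirashvili, N., Tkachev, V., and Vlăduţ, S. "A Non-Classical Solution to a Hessian Equation from Cartan Isoparametric Cubic." *Advances in Mathematics* 231 (2012), pp. 1589–1597.
15. Yanagihara, K. "On a Characteristic Property of the Circle and the Sphere." *Tôhoku Mathematical Journal* 10 (1916), pp. 142–143.
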